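\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Relaxed Randomized Averaging Block Extended Bregman-Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Xiao, Yin and Yin showed that the relaxed randomized averaging block extended Bregman-Kaczmarz (rRABEBK) method converges linearly in expectation. Their proof combines two separate descent computations with a global error bound taken from earlier work. We derive all three from the three-point inequality for Bregman distances, by means of two lemmas of a few lines each. The proof is self-contained, gives the same contraction factors, and allows a primary relaxation interval twice as long. The original statement needs two corrections, one to a prefactor and one to the range of a free parameter, and examples show that both are necessary.
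\end{abstract}

\noindent{\bf Keywords.} Extended Kaczmarz method, Bregman distance, Three-point inequality, Error bound, Linear convergence

\section{Introduction}
Given a nonzero matrix $A\in\R^{m\times n}$ and a vector $b\in\R^m$, consider the combined optimization problem
\begin{equation}\label{eq:main}
 \min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,
 \qquad \hat y=\arg\min_{y\in\Ran(A)} g^*(b-y).
\end{equation}
Here $f$ and $g$ are strongly convex, $g$ is smooth, and the conjugate $g^*$ measures the misfit. Sparse least squares is the case $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|_2^2$, $g=\frac12\|\cdot\|_2^2$.

Row-action methods for such problems go back to Kaczmarz \cite{K}. Strohmer and Vershynin \cite{SV} obtained a linear rate for consistent systems by sampling the rows at random. Zouzias and Freris \cite{ZF} treated inconsistent systems with the help of an auxiliary column iteration, and Du, Si and Sun \cite{DSS} analyzed its averaged block form. Nonsmooth objectives were brought in through Bregman distances \cite{LSW,SL}.

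For the general problem \eqref{eq:main}, Sch\"opfer, Lorenz, Tondji and Winkler \cite{SLTW} proved a global error bound and deduced linear convergence of an extended Bregman-Kaczmarz method with prescribed stepsizes. Du and Sun \cite{DS} studied a relaxed tensor version for the least-squares misfit. Dong, Xiao, Yin and Yin \cite{DXYY} then introduced rRABEBK, and later an adaptive variant \cite{DXYY2}. The main theorem of \cite{DXYY} is its Theorem 4.7, which incorporates the estimate of its Theorem 4.5 for the auxiliary iterates.

The proof in \cite{DXYY} follows that of \cite{SLTW}. It computes the descent of each of the two sequences separately, block by block, from the smoothness of the conjugate functions. It then invokes the error bound \cite[Theorem 3.9]{SLTW}, whose own proof patches a local bound together with a weaker global one \cite[Lemma 3.8]{SLTW}.

In this work, we obtain both the descent and the error bound from the three-point inequality, which is a rearrangement of the definition of strong convexity. Applied between the solution and an iterate, it gives the error bound directly, so the weaker intermediate bound disappears. Applied between consecutive iterates, it gives a descent estimate in which only two moments of the step appear. This one estimate serves both sequences, and the blocks play no further role after it. Neither the smoothness inequality for conjugates nor a duality theorem is used.

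The plan of combining expected descent with an error bound is inherited from \cite{SL,SLTW,DXYY}. The three-point identity is due to Chen and Teboulle \cite{CT}, and its use with two moments of a random step is standard in stochastic mirror descent \cite{NJLS}. Leplat, Dong and Yin \cite{LDY} recently applied these tools to row-action methods without an auxiliary sequence. Our contribution is the reduction of the whole argument for the extended method, error bound included, to this one inequality.

Our statements depart from the printed ones in two places where those are false. The prefactor $2L_g/\mu_g$ becomes $2L_g$, which is at least as strong when $\mu_g\le1$; for each $\mu_g>1$ the printed estimate has a counterexample. Also, the free parameter $\varepsilon$ must make the coefficient $c_1$ nonnegative, which excludes only values that give no contraction.

Section \ref{sec:prelim} fixes notation and proves two elementary inequalities. Section \ref{sec:method} describes the method and its hypotheses. The convergence proof occupies Section \ref{sec:proof}, the examples are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

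\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm. The range, null space and Frobenius norm of a matrix $M$ are $\Ran(M)$, $\mathcal N(M)$ and $\|M\|_F$. Its largest and smallest nonzero singular values are $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$.

Let $\varphi:\R^N\to\R$ be $\mu$-strongly convex with $\mu>0$, that is, convex with
\begin{equation}\label{eq:sc}
 \varphi(w)\ge\varphi(u)+\langle u^*,w-u\rangle+\frac\mu2\|w-u\|^2
 \qquad\text{for all } u,w \text{ and } u^*\in\partial\varphi(u).
\end{equation}
Every $u^*\in\R^N$ is a subgradient at exactly one point, namely $u=\nabla\varphi^*(u^*)$, and $\varphi^*(u^*)=\langle u^*,u\rangle-\varphi(u)$; see \cite[Sections 23 and 26]{R}. Starred and unstarred vectors are always paired in this way. For a fixed target $\hat u$, we abbreviate the Bregman distance by
\[
 \Delta(u^*):=D_\varphi^{u^*}(u,\hat u)=\varphi(\hat u)-\varphi(u)-\langle u^*,\hat u-u\rangle .
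\]
It vanishes on $\partial\varphi(\hat u)$, and \eqref{eq:sc} says that $\Delta(u^*)\ge\frac\mu2\|u-\hat u\|^2$.

\begin{lemma}[Three-point inequality, cf.\ \cite{CT}]
For all $u^*,w^*\in\R^N$,
\begin{equation}\label{eq:three}
 \Delta(w^*)\le\Delta(u^*)+\langle w^*-u^*,w-\hat u\rangle-\frac\mu2\|w-u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By definition, $\Delta(w^*)-\Delta(u^*)-\langle w^*-u^*,w-\hat u\rangle=\varphi(u)+\langle u^*,w-u\rangle-\varphi(w)$. Now use \eqref{eq:sc}.
\end{proof}

\begin{lemma}[cf.\ {\cite[Theorem 2.1.5]{N}}]\label{lem:smooth}
If $\varphi$ has an $L_\varphi$-Lipschitz gradient, then
$\|u^*-\nabla\varphi(\hat u)\|^2\le 2L_\varphi\,\Delta(u^*)$ for all $u^*$.
\end{lemma}
\begin{proof}
Put $d=(u^*-\nabla\varphi(\hat u))/L_\varphi$ in
\[
 \varphi(u)+\langle u^*,\hat u+d-u\rangle\le\varphi(\hat u+d)
 \le\varphi(\hat u)+\langle\nabla\varphi(\hat u),d\rangle+\frac{L_\varphi}{2}\|d\|^2 . \qedhere
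\]
\end{proof}

\section{The rRABEBK Method and Its Hypotheses}\label{sec:method}
Throughout, $f:\R^n\to\R$ is $\mu_f$-strongly convex, and $g:\R^m\to\R$ is $\mu_g$-strongly convex with an $L_g$-Lipschitz gradient. Partition the rows of $A$ into blocks $\I_1,\dots,\I_s$ and the columns into blocks $\J_1,\dots,\J_t$.

The method of \cite{DXYY} starts from $z_0^*=b$ and $x_0^*=0$, and sets $z_k=\nabla g^*(z_k^*)$ and $x_k=\nabla f^*(x_k^*)$. At iteration $k$ it draws a column block $\J$ with probability $\|A_{:,\J}\|_F^2/\|A\|_F^2$, and then a row block $\I$ with probability $\|A_{\I,:}\|_F^2/\|A\|_F^2$. All draws are independent. The updates are
\begin{align}
 z_{k+1}^*&=z_k^*-\frac{\alpha^{(z)}}{\|A_{:,\J}\|_F^2}\,A_{:,\J}\,(A^\top z_k)_{\J},\label{eq:z}\\
 x_{k+1}^*&=x_k^*-\frac{\alpha^{(x)}}{\|A_{\I,:}\|_F^2}\,(A_{\I,:})^\top(Ax_k-b+z_{k+1}^*)_{\I}.\label{eq:x}
\end{align}
In particular, $z_k^*\in b+\Ran(A)$ and $x_k^*\in\Ran(A^\top)$ for all $k$. With the maxima taken over nonzero blocks, set
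\[
 \beta^{\I}_{\max}=\max_i\frac{\sigma_{\max}^2(A_{\I_i,:})}{\|A_{\I_i,:}\|_F^2},
 \qquad
 \beta^{\J}_{\max}=\max_j\frac{\sigma_{\max}^2(A_{:,\J_j})}{\|A_{:,\J_j}\|_F^2}.
\]

We next identify the targets. Let $\hat z$ be the minimizer of $h(z)=g(z)-\langle b,z\rangle$ on $\mathcal N(A^\top)$, so that $\nabla g(\hat z)\in b+\Ran(A)$, and write $\Delta_g(z^*)=D_g^{z^*}(z,\hat z)$. On $b+\Ran(A)$ we have $\langle z^*,\hat z\rangle=\langle b,\hat z\rangle$, and hence $\Delta_g(z^*)=g^*(z^*)+h(\hat z)$. By Lemma \ref{lem:smooth}, the only minimizer of $g^*$ on this set is $\nabla g(\hat z)$. Thus $\hat y$ is well defined and
\begin{equation}\label{eq:target}
 \nabla g(\hat z)=b-\hat y .
\end{equation}
Let $\hat x$ be the unique solution of \eqref{eq:main}, and write $\Delta_f(x^*)=D_f^{x^*}(x,\hat x)$.

The remaining hypotheses are those of \cite{DXYY,SLTW}. They ask for constants $\delta,L,\zeta>0$ and $\rho_1,\rho_2\ge0$ with the following properties.
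\begin{itemize}
\item[(H1)] \emph{Calmness.} If $x^*\in\partial f(x)$ and $\|x-\hat x\|\le\delta$, then $\dist(x^*,\partial f(\hat x))\le L\|x-\hat x\|$.
\item[(H2)] \emph{Linear regularity.} The closed set $S=\partial f(\hat x)\cap\Ran(A^\top)$ is nonempty, and for all $x^*$,
\[
\dist(x^*,S)\le\zeta\big(\dist(x^*,\partial f(\hat x))+\dist(x^*,\Ran(A^\top))\big).
\]
\item[(H3)] \emph{Linear growth.} If $x^*\in\partial f(x)$, then $\|x^*\|\le\rho_1\|x\|+\rho_2$.
\end{itemize}

\section{The Proposed Proof}\label{sec:proof}
We proceed in two stages. We first prove two lemmas for a $\mu$-strongly convex function $\varphi$, a nonzero matrix $M$ and a target $\hat u$. We then use them with $(\varphi,M,\hat u)=(g,A^\top,\hat z)$ and with $(\varphi,M,\hat u)=(f,A,\hat x)$.

\subsection{Two Consequences of the Three-Point Inequality}
In both lemmas, $u^*$ is a given vector and $r=M(u-\hat u)$ is its residual.

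\begin{lemma}[Expected descent]\label{lem:step}
Split $M$ into row blocks $M_i$, and split an arbitrary vector $v$ into corresponding blocks $v_i$. Suppose that $\sigma_{\max}^2(M_i)\le\beta\|M_i\|_F^2$ for each nonzero block. Draw $i$ with probability $\|M_i\|_F^2/\|M\|_F^2$, and put $d=-\alpha M_i^\top v_i/\|M_i\|_F^2$, where $\alpha>0$. Then
\[
 \E\,\Delta(u^*+d)\le\Delta(u^*)+\frac{\alpha}{2\|M\|_F^2}
 \Big(\frac{\alpha\beta}{\mu}\|v\|^2-2\langle v,r\rangle\Big).
\]
\end{lemma}
\begin{proof}
Take $w^*=u^*+d$ in \eqref{eq:three}. Since $\langle d,w-u\rangle-\frac\mu2\|w-u\|^2\le\frac1{2\mu}\|d\|^2$, we get
\[
 \Delta(u^*+d)\le\Delta(u^*)+\langle d,u-\hat u\rangle+\frac1{2\mu}\|d\|^2 .
\]
Now take expectations and insert
\[
 \E\,d=-\frac{\alpha M^\top v}{\|M\|_F^2},\qquad
 \E\|d\|^2=\frac{\alpha^2}{\|M\|_F^2}\sum_{i:\,M_i\ne0}\frac{\|M_i^\top v_i\|^2}{\|M_i\|_F^2}
 \le\frac{\alpha^2\beta\|v\|^2}{\|M\|_F^2}. \qedhere
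\]
\end{proof}

\begin{lemma}[Error bound]\label{lem:eb}
Suppose that some $\hat u^*\in\partial\varphi(\hat u)$ satisfies $u^*-\hat u^*\in\Ran(M^\top)$ and $\|u^*-\hat u^*\|\le K\|u-\hat u\|$. Then, with $\sigma=\sigma_{\min}(M)$,
\[
 \Delta(u^*)\le\frac{K^2}{2\mu\sigma^2}\|r\|^2 .
\]
\end{lemma}
\begin{proof}
Write $u^*-\hat u^*=M^\top p$ with $\|p\|\le\|u^*-\hat u^*\|/\sigma$. Apply \eqref{eq:three} with $(\hat u^*,u^*)$ in place of $(u^*,w^*)$. Since $\Delta(\hat u^*)=0$,
\[
 \Delta(u^*)\le\langle p,r\rangle-\frac\mu2\|u-\hat u\|^2
 \le\frac{K\|r\|}{\sigma}\|u-\hat u\|-\frac\mu2\|u-\hat u\|^2
 \le\frac{K^2\|r\|^2}{2\mu\sigma^2}. \qedhere
\]
\end{proof}

The sole purpose of (H1)--(H3) is to supply the constant $K$ for $f$. The choice of a nearest subgradient below, like the estimate of $p$ above, is taken from \cite{SLTW}.

\begin{corollary}\label{cor:eb}
There is $\theta>0$, and under {\rm(H1)--(H3)} there is $\gamma>0$, such that
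\begin{align}
 \theta\,\Delta_g(z^*)&\le\|A^\top z\|^2&&\text{for all } z^*\in b+\Ran(A),\label{eq:ebg}\\
 \gamma\,\Delta_f(x^*)&\le\|Ax-\hat y\|^2&&\text{for all } x^*\in\Ran(A^\top).\label{eq:ebf}
\end{align}
\end{corollary}
\begin{proof}
For $g$, use Lemma \ref{lem:eb} with $\hat u^*=\nabla g(\hat z)$ and $K=L_g$. For $f$, let $\hat x^*$ be the point of $S$ nearest to $x^*$. If $\|x-\hat x\|\le\delta$, then $\|x^*-\hat x^*\|\le\zeta L\|x-\hat x\|$ by (H2) and (H1). For every $x$, (H3) gives $\|x^*-\hat x^*\|\le\rho_1\|x-\hat x\|+2(\rho_1\|\hat x\|+\rho_2)$. So the lemma applies with
$K=\max\{\zeta L,\ \rho_1+2(\rho_1\|\hat x\|+\rho_2)/\delta\}$.
\end{proof}

\subsection{Convergence of the Auxiliary and Primary Iterates}
From now on, $\theta$ and $\gamma$ are \emph{any} positive constants satisfying \eqref{eq:ebg} and \eqref{eq:ebf}. They are the quantities $\theta(\hat z)$ and $\gamma(\hat x)$ of \cite{DXYY}. A linear term does not affect Bregman distances, so $\Delta_g(b)$ is the quantity written $D_h^{\tilde z_0^*}(z_0,\hat z)$ there. We treat the auxiliary sequence first.

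\begin{theorem}\label{thm:z}
Let $0<\alpha^{(z)}<2\mu_g/\beta^{\J}_{\max}$, and set
\[
 q=1-\frac{\alpha^{(z)}(2\mu_g-\beta^{\J}_{\max}\alpha^{(z)})\,\theta}{2\mu_g\|A\|_F^2}.
\]
Then $0\le q<1$ and, for all $k\ge0$,
\begin{equation}\label{eq:zrate}
 \E\|z_k^*-(b-\hat y)\|^2\le 2L_g\,q^k\Delta_g(b).
\end{equation}
\end{theorem}
\begin{proof}
The update \eqref{eq:z} is the step of Lemma \ref{lem:step} with $M=A^\top$ and $v=r=A^\top z$. By that lemma and \eqref{eq:ebg}, a step from any $z^*\in b+\Ran(A)$ satisfies $\E\,\Delta_g(z^*+d)\le q\,\Delta_g(z^*)$. Clearly $q<1$, and choosing $z^*\ne\nabla g(\hat z)$ shows that $q\ge0$. By induction, $\E\,\Delta_g(z_k^*)\le q^k\Delta_g(b)$. Lemma \ref{lem:smooth} and \eqref{eq:target} now give \eqref{eq:zrate}.
\end{proof}

The main theorem follows from the same lemma with a different vector $v$.

\begin{theorem}\label{thm:x}
Assume {\rm(H1)--(H3)}, $0<\alpha^{(z)}<2\mu_g/\beta^{\J}_{\max}$ and $0<\alpha^{(x)}<2\mu_f/\beta^{\I}_{\max}$. Put $\omega=\alpha^{(x)}\beta^{\I}_{\max}/\mu_f$ and, for $\varepsilon>0$,
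\[
 c_1=\frac{\alpha^{(x)}}{2\|A\|_F^2}\Big(2-\omega-\frac{|1-\omega|}{\varepsilon}\Big),
 \qquad
 c_2=\frac{\alpha^{(x)}}{2\|A\|_F^2}\big(\omega+\varepsilon|1-\omega|\big).
\]
If $c_1\ge0$, then for all $k\ge0$,
\begin{equation}\label{eq:xrec}
 \E\,\Delta_f(x_{k+1}^*)\le(1-c_1\gamma)\,\E\,\Delta_f(x_k^*)+c_2\cdot 2L_g\,q^{k+1}\Delta_g(b).
\end{equation}
Moreover, $x_k$ converges linearly in expectation to $\hat x$. Indeed, for every $\varepsilon>|1-\omega|/(2-\omega)$, the number $\kappa=\max\{1-c_1\gamma,\,q\}$ lies in $[0,1)$, and
\begin{equation}\label{eq:xrate}
 \frac{\mu_f}{2}\,\E\|x_k-\hat x\|^2\le\E\,\Delta_f(x_k^*)
 \le\kappa^k\big(\Delta_f(0)+2k\,c_2L_g\Delta_g(b)\big).
\end{equation}
\end{theorem}
\begin{proof}
Condition on all draws preceding the row draw of iteration $k$. This fixes $r=Ax_k-\hat y$ and $e=z_{k+1}^*-(b-\hat y)$, and \eqref{eq:x} is the step of Lemma \ref{lem:step} with $M=A$ and $v=r+e$. We have
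\[
 \omega\|v\|^2-2\langle v,r\rangle=-(2-\omega)\|r\|^2-2(1-\omega)\langle r,e\rangle+\omega\|e\|^2
\]
and $2|\langle r,e\rangle|\le\|r\|^2/\varepsilon+\varepsilon\|e\|^2$. After taking total expectations, the lemma therefore gives, for every $\varepsilon>0$,
\begin{equation}\label{eq:alleps}
 \E\,\Delta_f(x_{k+1}^*)\le\E\,\Delta_f(x_k^*)-c_1\E\|r\|^2+c_2\E\|e\|^2 .
\end{equation}
If $c_1\ge0$, inserting \eqref{eq:ebf} and \eqref{eq:zrate} yields \eqref{eq:xrec}. If $\varepsilon>|1-\omega|/(2-\omega)$, then $c_1>0$, so $0\le\kappa<1$. Bounding both $1-c_1\gamma$ and $q$ by $\kappa$ in \eqref{eq:xrec}, we obtain \eqref{eq:xrate} by induction.
\end{proof}

\begin{remark}
Theorem 4.7 of \cite{DXYY} concerns $0<\omega\le1$, and in this range $c_1$, $c_2$ and $q$ are exactly its constants. At $\omega=1$ we recover its factor
\[
 1-c_1\gamma=1-\frac{\mu_f\,\gamma}{2\beta^{\I}_{\max}\|A\|_F^2}.
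\]
The larger range $0<\omega<2$ also covers the variant rRABEBK-1.75 tested in \cite{DXYY}. For the least-squares misfit, the analogous range was obtained in \cite[Theorem 3.2]{DS}, by comparison with an additional unperturbed iterate.
\end{remark}

\begin{remark}
In \cite{DXYY}, the estimates \eqref{eq:zrate} and \eqref{eq:xrec} are printed with $2L_g/\mu_g$ in place of $2L_g$. That form follows from ours when $\mu_g\le1$, and the two coincide for least squares. The discrepancy comes from \cite[(4.16)]{DXYY}, where the Lipschitz constant should be squared. With that repair, the argument there gives $2L_g^2/\mu_g$, which is never smaller than $2L_g$.
\end{remark}

\section{Examples}\label{sec:examples}
This section is not needed for the proof. It shows that the two corrections are forced. Both examples use $A=I_2$, so that $\hat z=0$ and $\hat x=\hat y=b$, and both concern the first iteration.

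\subsection{Sharpness of the Prefactor}
Use blocks of size one, $b\ne0$, $g(z)=\frac\mu2\|z\|^2$, $f(x)=\frac12\|x-b\|^2$, $\alpha^{(z)}=\mu$ and $\alpha^{(x)}=1$. Then $L_g=\mu_g=\mu$, $c_2=\frac14$, $\Delta_f(0)=0$ and $\Delta_g(b)=\|b\|^2/(2\mu)$. The best constant $\theta=2/\mu$ gives $q=\frac12$.

The vector $z_1^*$ is $b$ with a uniformly chosen entry set to zero. Likewise, $x_1-\hat x$ is $-z_1^*$ with an independently chosen entry set to zero. Hence
\[
 \E\|z_1^*\|^2=\tfrac12\|b\|^2,\qquad \E\,\Delta_f(x_1^*)=\tfrac18\|b\|^2 .
\]
Thus \eqref{eq:zrate} at $k=1$ and \eqref{eq:xrec} at $k=0$ are equalities. Both fail with the prefactor $2L_g/\mu_g$ whenever $\mu>1$. For $\mu\ge2$ they fail for every choice of $\theta$ and $\gamma$, because $q<1$.

\subsection{Necessity of the Sign Condition}
Use a single row block and a single column block, so that $\beta^{\I}_{\max}=\beta^{\J}_{\max}=\frac12$. Let
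\[
 b=(3,0)^\top,\qquad g(z)=\tfrac12\|z\|^2,\qquad f(\xi_1,\xi_2)=\tfrac12(\xi_1-2)^2+2\xi_2^2,
\]
with $\mu_f=\mu_g=L_g=1$. Take $\alpha^{(x)}=1$ and $\varepsilon=\frac19$. Then $\omega=\frac12$, $c_1=-\frac34$, $c_2=\frac5{36}$, $\Delta_f(0)=\frac12$ and $\Delta_g(b)=\frac92$. Every $\gamma$ satisfying \eqref{eq:ebf} is at most $\frac12$, and $q<1$. So at $k=0$ the right-hand side of \eqref{eq:xrec} is at most $\frac{11}{16}+\frac54=\frac{31}{16}$.

On the other hand, $z_1^*=(3-\frac32\alpha^{(z)},0)^\top$ and $x_1=(1+\frac34\alpha^{(z)},0)^\top$. For $\alpha^{(z)}=\frac1{100}$ this gives
\[
 \Delta_f(x_1^*)=\tfrac12\big(2-\tfrac34\alpha^{(z)}\big)^2>1.98>\tfrac{31}{16}.
\]
Therefore \eqref{eq:xrec} cannot be asserted for all $\varepsilon>0$, although \eqref{eq:alleps} can.

\section{Conclusion}\label{sec:conclusion}
The linear convergence of rRABEBK follows from two applications of the three-point inequality, one giving expected descent and the other the error bound. Each applies to both sequences of the method. The sampling rule enters only through the mean and second moment of a step, and the regularity hypotheses on $f$ enter only through the constant $K$.

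\begin{thebibliography}{99}
\bibitem{CT} G.~Chen and M.~Teboulle, \emph{Convergence analysis of a proximal-like minimization algorithm using Bregman functions}, SIAM J. Optim., 3 (1993), pp.~538--543.
\bibitem{DXYY} Z.~Dong, A.~Xiao, G.~Yin, and J.~Yin, \emph{A relaxed randomized averaging block extended Bregman-Kaczmarz method for combined optimization problems}, arXiv:2512.09825, 2025.
\bibitem{DXYY2} Z.~Dong, A.~Xiao, G.~Yin, and J.~Yin, \emph{Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems}, arXiv:2601.11157, 2026.
\bibitem{DSS} K.~Du, W.-T.~Si, and X.-H.~Sun, \emph{Randomized extended average block Kaczmarz for solving least squares}, SIAM J. Sci. Comput., 42 (2020), pp.~A3541--A3559.
\bibitem{DS} K.~Du and X.-H.~Sun, \emph{Randomized regularized extended Kaczmarz algorithms for tensor recovery}, arXiv:2112.08566, 2021.
\bibitem{K} S.~Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp.~355--357.
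\bibitem{LDY} V.~Leplat, Z.~Dong, and J.~Yin, \emph{A unified framework for randomized row-action methods for structured data fitting and constraint geometry}, arXiv:2610.14764, 2026.
\bibitem{LSW} D.~A.~Lorenz, F.~Sch\"opfer, and S.~Wenger, \emph{The linearized Bregman method via split feasibility problems: analysis and generalizations}, SIAM J. Imaging Sci., 7 (2014), pp.~1237--1262.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, \emph{Robust stochastic approximation approach to stochastic programming}, SIAM J. Optim., 19 (2009), pp.~1574--1609.
\bibitem{N} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.
\bibitem{R} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SL} F.~Sch\"opfer and D.~A.~Lorenz, \emph{Linear convergence of the randomized sparse Kaczmarz method}, Math. Program., 173 (2019), pp.~509--536.
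\bibitem{SLTW} F.~Sch\"opfer, D.~A.~Lorenz, L.~Tondji, and M.~Winkler, \emph{Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems}, Linear Algebra Appl., 652 (2022), pp.~132--154; arXiv:2201.08620.
\bibitem{SV} T.~Strohmer and R.~Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp.~262--278.
\bibitem{ZF} A.~Zouzias and N.~M.~Freris, \emph{Randomized extended Kaczmarz for solving least squares}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~773--793.
\end{thebibliography}
\end{document}
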